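\documentclass[aps,preprint,amsmath]{revtex4}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\avg}[1]{\langle{#1}\rangle}
\newcommand{\one}{{\bf 1}}
\newcommand{\ba}{{\bf a}}
\newcommand{\bp}{{\bf p}}

\begin{document}

\title{Optimal scaling of correlations in sparse projective networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A sparse projective network model grows by adding nodes, never alters the network already sampled, and keeps its average degree bounded. Such models have been proposed as null models because they resemble uncorrelated networks. Here we determine, up to constant factors, how close this resemblance can be. We measure correlations by the largest absolute assortativity coefficient of any node attribute, which is the largest modulus of a nontrivial eigenvalue of the normalized adjacency matrix, and we ask for a bound valid at all large network sizes. If the degrees are at most $K$, the optimum is of order $K^{-1/4}$, against the Alon--Boppana order $K^{-1/2}$ of networks that need not be projective. If only positive assortativity is counted, the optimum is of order $(\ln K/K)^{1/3}$. We also find both optimal orders when the degree tail is bounded by a power law of any exponent $\gamma>2$. Projectivity changes these orders exactly when $\gamma>3$. The reason is that weak correlations at all sizes force the square-root degree growth of the Barab\'asi--Albert model, up to an explicit error. We prove the existence of processes attaining all the bounds by rounding a hidden-variable model with ageing.
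\end{abstract}

\maketitle

\section{Introduction}

Much of network science consists of comparing a network with a null model. The usual choice is the uncorrelated ensemble, in which the two ends of a link carry essentially no information about each other. This is an equilibrium model, defined separately for each number of nodes. Data, however, often come from a sample that is progressively enlarged. One then wants the model to be projective, so that what it says about a small sample agrees with what it says about a larger one \cite{ShaliziRinaldo}.

A model with a constant positive average degree cannot be both exchangeable and projective under the removal of its last nodes \cite{DiaconisJanson}. Several ways around this difficulty have been explored, including other notions of exchangeability \cite{CaronFox,CraneDempsey} and latent geometry \cite{KrioukovOstilli,SpencerShalizi}. Van der Hoorn, Lippner and Krioukov \cite{HLK} showed that the hypersoft configuration model has a projective formulation when its degree exponent is $\gamma=3$. Kartun-Giles, Krioukov, Gleeson, Moreno and Bianconi \cite{KG} proposed a projective hidden-variable process with a tunable exponent. They argued that it is close to an uncorrelated ensemble, by averaging over the order of arrival and by comparing entropies. This raises the question of how close to uncorrelated the networks produced by \emph{any} sparse projective process can be.

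For a single network the corresponding question is classical. The largest absolute assortativity coefficient over all node attributes is an eigenvalue of the normalized adjacency matrix. For large $K$-regular networks it is at least about $2/\sqrt K$ by the Alon--Boppana bound \cite{Nilli}, and random regular networks attain this value \cite{Friedman}. Less is known about growing networks. Preferential attachment networks have a spectral gap bounded away from zero \cite{MPS}. The closest work we know is that of Dinitz, Schapira and Valadarsky \cite{DSV}, who grow regular expanders one node at a time. Their process removes existing links, so it is not projective, and its normalized second eigenvalue is at least $1/2-o(1)$ infinitely often. We know of no earlier eigenvalue lower bound that exploits projectivity.

Here we solve the projective problem up to constant factors. If the degrees are at most $K$, the smallest correlation that can be maintained at all large sizes is of order $K^{-1/4}$. If disassortative mixing is tolerated and only positive assortativity is counted, the order is $(\ln K/K)^{1/3}$. The two problems therefore have different answers, although without projectivity both have the answer $K^{-1/2}$. More generally, Theorem~\ref{main} gives both optimal orders when the degree tail is bounded by a power law of exponent $\gamma>2$, and shows a transition at $\gamma=3$.

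The special role of this exponent has a model-independent explanation. We prove that in a process whose correlations stay below $\lambda$, the total degree of every set of nodes follows the square-root law of the Barab\'asi--Albert model \cite{BA}, up to an explicit error. As a consequence the degree sequence must dominate, in the sense of partial sums and up to a constant factor, a power law of exponent $3$ extending from degree $\lambda^{-2}$ to degree $\lambda^{-4}$. We also show that degrees of this size suffice. The lower bounds hold realization by realization and use no independence assumption. The matching processes are obtained from a hidden-variable model with ageing by means of a rounding theorem of Kyng, Luh and Song \cite{KLS}. They are existence results, and we do not give an efficient algorithm to generate them.

The paper is organized as follows. In Sec.~\ref{terms} we define the terms and state the main theorem. In Sec.~\ref{known} we examine the correlations of three known models, including that of Ref.~\cite{KG}. In Sec.~\ref{lower} we prove the lower bounds. In Sec.~\ref{model} we construct processes that attain them. In Sec.~\ref{selected} we treat bounded-degree processes that have to be weakly correlated only at infinitely many sizes. Section~\ref{concl} contains the conclusions.

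\section{Statistical and spectral terms}
\label{terms}

Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on the exponent $\gamma$, and are absolute where no exponent appears. We write $X\asymp Y$ if $cY\le X\le CY$.

\subsection{Projectivity}

As in Ref.~\cite{KG}, a \emph{network process} is a sequence $\{G_t\}_{t\ge1}$ of networks with node sets $V_t=\{1,\ldots,t\}$ such that $G_t$ is the subgraph of $G_{t+1}$ induced by $V_t$. Networks are simple and undirected unless stated otherwise. A model that is projective under the removal of the last nodes is the same thing as a probability law on network processes. A lower bound valid for every process is therefore valid for every realization of every such model.

We write $k_i(t)$ for the degree of node $i$ in $G_t$. For $S\subseteq V_t$ we put
\begin{equation}
k_t(S)=\sum_{i\in S}k_i(t),\qquad M_t=k_t(V_t),\qquad \pi_t(S)=\frac{k_t(S)}{M_t}.
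\end{equation}
Thus $M_t$ is twice the number of links, and $\pi_t(S)$ is the share of link ends held by $S$. Let $\ba$ be the adjacency matrix of $G_N$ and $\one_S$ the indicator vector of $S$. Projectivity gives
\begin{equation}
\one_S^{T}\ba\,\one_{V_m}=k_m(S)\qquad\text{for } S\subseteq V_m,\ m\le N.
\label{proj}
\end{equation}
If $G_t$ is connected and $t\ge2$, then $M_t\ge t$, and hence
\begin{equation}
M_{t+1}\le M_t+2t\le 3M_t .
\label{slow}
\end{equation}

\subsection{Correlations}

Let $G$ be a connected network with $t\ge2$ nodes, degrees $k_i$ and total degree $M$. An \emph{attribute} is a non-constant real function $f$ on the nodes. Its assortativity coefficient \cite{Newman} is the correlation between its values at the two ends of a random link,
\begin{equation}
r_f=\frac{f^T\ba f-(\sum_i k_if_i)^2/M}{\sum_i k_if_i^2-(\sum_i k_if_i)^2/M}.
\label{rf}
\end{equation}
Let $1=\mu_1>\mu_2\ge\cdots\ge\mu_t$ be the eigenvalues of the normalized adjacency matrix $a_{ij}/\sqrt{k_ik_j}$, whose leading unit eigenvector has entries $\sqrt{k_i/M}$. The maximum of $r_f$ is $\mu_2$ and its minimum is $\mu_t$. We define the \emph{maximal correlation} and the \emph{maximal assortativity} by
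\begin{equation}
r(G)=\max\{\mu_2,-\mu_t\},\qquad r_+(G)=\max\{\mu_2,0\}.
\end{equation}
For a disconnected network we set $r=r_+=1$.

Neither quantity depends on the node labels. The first is the degree-normalized operator distance between $a_{ij}$ and the uncorrelated marginal $k_ik_j/M$, which is a standard measure of quasi-randomness \cite{ChungGraham}. The second ignores disassortative mixing.

We will use two standard consequences of the spectral theorem. If $r_+(G)\le\lambda<1$, then for every vector $f$
\begin{equation}
f^T\ba f\le\lambda\sum_ik_if_i^2+\frac1M\Big(\sum_ik_if_i\Big)^2 .
\label{M1}
\end{equation}
If $r(G)\le\lambda<1$, then for all vectors $f,g$ we have the expander mixing inequality \cite{HLW,ChungGraham}
\begin{equation}
\Big|f^T\ba g-\frac1M\sum_ik_if_i\sum_ik_ig_i\Big|\le\lambda\Big(\sum_ik_if_i^2\sum_ik_ig_i^2\Big)^{1/2}.
\label{M2}
\end{equation}

\subsection{Degree tails and optimal correlations}

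Let $2<\gamma\le\infty$ and put $\beta=1/(\gamma-1)\in[0,1)$. We say that a process belongs to the class $\mathcal C(\gamma,K)$ if, for all sufficiently large $t$ and all $m\le t$, the $m$-th largest degree of $G_t$ is at most $K(t/m)^\beta$. For $\gamma=\infty$ this means that all degrees are at most $K$. For finite $\gamma$ it means that the fraction $F_t(k)$ of nodes with degree at least $k$ satisfies
\begin{equation}
F_t(k)\le (K/k)^{\gamma-1}\qquad\text{for all }k>0 .
\end{equation}
Summing over the $n$ largest degrees gives, for all large $N$ and all $n\le N$,
\begin{equation}
\frac{k_N(V_n)}{n}\le\frac{K}{1-\beta}\Big(\frac Nn\Big)^{\beta}.
\label{budget}
\end{equation}
In particular these processes are sparse, and their largest degree is $o(t)$. The best correlations achievable in the class are
\begin{equation}
R(\gamma,K)=\inf_{\mathcal C(\gamma,K)}\limsup_{t\to\infty}r(G_t),\qquad
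R_+(\gamma,K)=\inf_{\mathcal C(\gamma,K)}\limsup_{t\to\infty}r_+(G_t).
\end{equation}

\begin{theorem}
\label{main}
For fixed $\gamma\in(2,\infty]$ and all sufficiently large $K$,
\begin{equation}
R\asymp
\begin{cases}
K^{-1/2}, & 2<\gamma\le3,\\
K^{-\frac{\gamma-1}{4\gamma-8}}, & 3<\gamma<\infty,\\
K^{-1/4}, & \gamma=\infty,
\end{cases}
\qquad
R_+\asymp
\begin{cases}
K^{-1/2}, & 2<\gamma\le3,\\
K^{-\frac{\gamma-1}{3\gamma-5}}, & 3<\gamma<\infty,\\
(\ln K/K)^{1/3}, & \gamma=\infty.
\end{cases}
\end{equation}
For finite $\gamma$ each order is attained by a process of $\mathcal C(\gamma,K)$ whose tail exponent is exactly $\gamma$, in the sense that
\begin{equation}
\liminf_{t\to\infty}F_t(k)\ge c\,(K/k)^{\gamma-1}\qquad\text{for all }k\ge k_0(\gamma,K).
\label{truetail}
\end{equation}
\end{theorem}

The lower bounds are proved in Sec.~\ref{lower} and the upper bounds in Sec.~\ref{model}. For $3\le\gamma\le\infty$ the two exponents can be written as $1/(4-4\beta)$ and $1/(3-2\beta)$.

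\section{Correlations of known sparse network models}
\label{known}

In this section we place three known models on the scale just defined. Nothing here is needed for the proofs.

\subsection{Uncorrelated network ensembles}

In the ensemble with given expected degrees, $r$ is of order $\avg{k}^{-1/2}$ when the expected degrees are sufficiently large \cite{CLV}. At fixed degree $K\ge3$, a large random regular network has $r=2\sqrt{K-1}/K+o(1)$ with high probability \cite{Friedman}. Together with Lemma~\ref{avgdeg} below, this shows that if the networks $G_t$ were not required to be nested, every entry of Theorem~\ref{main} would be $K^{-1/2}$. Any excess over this order is due to projectivity.

\subsection{Barab\'asi--Albert model}

In the mean-field description of the Barab\'asi--Albert model, the degree of node $i$ grows as $\sqrt{t/i}$ and the connection probability is proportional to $1/\sqrt{ij}$. As noted in Ref.~\cite{KG}, this probability has the uncorrelated form at every size. The same scaling underlies the projective formulation of the hypersoft configuration model at $\gamma=3$ \cite{KrioukovOstilli,HLK}. Theorem~\ref{sqrtlaw} below is a quantitative converse of these observations.

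\subsection{Hidden-variable process}

In the process of Ref.~\cite{KG} the nodes carry independent, identically distributed hidden variables $\theta_j>0$, which we take to have a finite mean. Put $T_j=\theta_1+\cdots+\theta_j$. Node $j\ge2$ sends a Poisson number of links with mean $\theta_j$, and each of them reaches node $i<j$ with probability $\theta_i/T_{j-1}$. Links are counted with their multiplicity.

Let $n=\lfloor N/e^2\rfloor$ and condition on the hidden variables. The number of links inside $V_n$ is Poisson with mean $T_n-\theta_1\sim\avg{\theta}n$. The number of links between $V_n$ and $V_N\setminus V_n$ is Poisson with mean
\begin{equation}
T_n\sum_{n<j\le N}\frac{\theta_j}{T_{j-1}}\sim T_n\ln\frac{T_N}{T_n}\sim2\avg{\theta}n .
\end{equation}
Here we used the law of large numbers, which also gives $\theta_j/T_{j-1}\to0$. Hence $M_n/M_N\to e^{-2}$ and $\pi_N(V_n)\to2e^{-2}$ in probability. For the attribute $f=\one_{V_n}$, Eq.~(\ref{rf}) gives
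\begin{equation}
r_f\to\frac{e^2-4}{2e^2-4}=0.314\ldots
\end{equation}
This holds for every such distribution of hidden variables, however large the average degree. It does not contradict Ref.~\cite{KG}, where the uncorrelated marginal is obtained after averaging over the order of arrival. It does show that individual networks retain a correlation which no relabelling removes. By Theorem~\ref{main} this correlation can instead be made to vanish as $K\to\infty$.

\section{Obstruction due to projectivity}
\label{lower}

\subsection{The average degree}

We first show that weak correlations require a large average degree. This is a crude bound of Alon--Boppana type, and it does not involve projectivity; see Refs.~\cite{Nilli,Hoory,ST} for sharper results in related settings. We include a proof because our degrees may be very heterogeneous.

\begin{lemma}
\label{avgdeg}
A connected network with $t\ge2$ nodes, total degree $M$ and largest degree $k_{\max}$ satisfies
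\begin{equation}
\sqrt{t/M}\le r_++2k_{\max}/t,\qquad t/M\le2r^2+4M^{-1/3}.
\end{equation}
\end{lemma}

\begin{proof}
Put $\pi_j=k_j/M$ and $s_j=\sum_ia_{ij}/(k_ik_j)\in(0,1]$. Then $\sum_j\pi_js_j=t/M$.

For the first inequality choose $j$ with $s_j\ge t/M$. Let $f_j=\sqrt{s_j}$, let $f_i=1/k_i$ on the neighbours of $j$, and let $f=0$ elsewhere. Then
\[
f^T\ba f\ge2k_js_j^{3/2},\qquad\sum_ik_if_i^2=2k_js_j,\qquad0\le\sum_ik_if_i\le2k_j .
\]
Equation~(\ref{M1}) gives $\sqrt{s_j}\le r_++2k_j/(Ms_j)\le r_++2k_{\max}/t$.

For the second inequality, note that $s_j$ is the $j$-th diagonal entry of the square of the normalized adjacency matrix. Therefore $s_j\le\pi_j+r^2$ and $t/M\le r^2+\sum_j\pi_j^2$. Let $\eta=M^{-1/3}$ and $H=\{j:\pi_j\ge\eta\}$, so that $|H|\le\pi(H)/\eta$. Equation~(\ref{M2}) with $f=g=\one_H$ gives
\[
\pi(H)^2-r\,\pi(H)\le|H|^2/M\le\eta\,\pi(H).
\]
Thus $\pi(H)\le r+\eta$, and $\sum_j\pi_j^2\le\eta+\pi(H)^2\le r^2+4\eta$.
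\end{proof}

Fix $0<\lambda<1$. Suppose that $r(G_t)\le\lambda$ for all large $t$, or else that $r_+(G_t)\le\lambda$ for all large $t$ and the largest degree is $o(t)$. In either case Lemma~\ref{avgdeg} yields
\begin{equation}
M_t\ge\frac{t}{3\lambda^2}\qquad\text{for all large }t.
\label{AB}
\end{equation}

\subsection{The square-root law}

Here we show that weak correlations at all intermediate sizes determine how degrees grow.

\begin{theorem}
\label{sqrtlaw}
Let $2\le n\le N$, and suppose that $r(G_t)\le\lambda<1$ for all $n\le t\le N$. Then every set $S\subseteq V_n$ satisfies
\begin{equation}
\left|\sqrt{\pi_N(S)}-\Big(\frac{M_n}{M_N}\Big)^{1/4}\sqrt{\pi_n(S)}\right|\le14\lambda .
\label{law}
\end{equation}
\end{theorem}

Without the error term, Eq.~(\ref{law}) reads $k_N(S)=k_n(S)\sqrt{M_N/M_n}$. This is the Barab\'asi--Albert law, with time measured by the number of links. The error does not grow with $N/n$.

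\begin{proof}
We begin with a single step. Let $n\le m\le m'\le N$ be such that $y=\sqrt{M_m/M_{m'}}\ge1/4$, and put
\[
z=\sqrt{\pi_m(S)},\qquad z'=\sqrt{\pi_{m'}(S)},\qquad b=\pi_{m'}(V_m).
\]
Apply Eq.~(\ref{M2}) in $G_{m'}$ to the pairs $(\one_{V_m},\one_{V_m})$ and $(\one_S,\one_{V_m})$. Using Eq.~(\ref{proj}) and dividing by $M_{m'}$, we obtain
\[
|y^2-b^2|\le\lambda b,\qquad|(zy)^2-(z'\sqrt b)^2|\le\lambda z'\sqrt b .
\]
For $x,w\ge0$, the inequality $|x^2-w^2|\le\lambda w$ implies $|x-w|\le\lambda$. Hence $|y-b|\le\lambda$ and $|zy-z'\sqrt b|\le\lambda$. Since $S\subseteq V_m$ we have $z'\le\sqrt b$, and so
\[
|zy-z'\sqrt y|\le\lambda+\sqrt b\,|\sqrt b-\sqrt y|\le\lambda+|b-y|\le2\lambda .
\]
Divide by $\sqrt y\ge1/2$ and set $h_t=M_t^{1/4}\sqrt{\pi_t(S)}$. This gives
\begin{equation}
|h_{m'}-h_m|\le4\lambda M_{m'}^{1/4}.
\label{step}
\end{equation}

We now chain such steps backwards from $t_0=N$. As long as $t_i>n$, let $t_{i+1}$ be the smallest $t\ge n$ with $M_t\ge M_{t_i}/16$. By Eq.~(\ref{slow}) we have $t_{i+1}<t_i$, so the chain reaches $n$. If $t_{i+1}>n$, then $M_{t_{i+1}}\le3M_{t_{i+1}-1}<M_{t_i}/4$. Consequently $M_{t_i}\le4^{-i}M_N$ whenever $t_i>n$. Summing Eq.~(\ref{step}) along the chain,
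\[
|h_N-h_n|\le4\lambda M_N^{1/4}\sum_{i\ge0}2^{-i/2}\le14\lambda M_N^{1/4}.
\]
Division by $M_N^{1/4}$ gives Eq.~(\ref{law}).
\end{proof}

\subsection{The degrees of the oldest nodes}

The square-root law remains informative until the share of a set has fallen to order $\lambda^2$. By then the total degree of an initial segment $V_n$ has been multiplied by a factor of order $\lambda^{-2}$, and its average was at least of order $\lambda^{-2}$ to begin with. This is the origin of the exponent $1/4$.

\begin{theorem}
\label{profile}
Let $0<\lambda<1$. The following statements hold with absolute constants.

(a) If $r(G_t)\le\lambda$ for all large $t$, then for all large $n$ and all $N\ge n$
\begin{equation}
\frac{k_N(V_n)}n\ge c\,\lambda^{-2}\min\big\{\sqrt{N/n},\,\lambda^{-2}\big\}.
\end{equation}

(b) If $r_+(G_t)\le\lambda$ for all large $t$ and the largest degree is $o(t)$, then for all large $n$ and all $N\ge n$
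\begin{equation}
\frac{k_N(V_n)}n\ge c\,\lambda^{-2}\min\big\{\sqrt{N/n},\,\lambda^{-1}\big\}.
\end{equation}

(c) Part (a) is sharp at all scales simultaneously: there is a process such that, for all large $N$ and all $i\le N$,
\begin{equation}
r(G_N)\le\lambda,\qquad k_i(N)\le C\lambda^{-2}\min\big\{\sqrt{N/i},\,\lambda^{-2}\big\}.
\end{equation}
\end{theorem}

\begin{proof}[Proof of (a) and (b)]
(a) If $\lambda>1/28$, the claim follows from $k_N(V_n)\ge M_n$ and Eq.~(\ref{AB}). Otherwise let $m$ be the largest time in $[n,N]$ with $M_m\le(28\lambda)^{-4}M_n$. Theorem~\ref{sqrtlaw} with $S=V_n$ gives $\sqrt{\pi_m(V_n)}\ge\frac12(M_n/M_m)^{1/4}$. Therefore
\[
k_N(V_n)\ge k_m(V_n)\ge\tfrac14\sqrt{M_nM_m}.
\]
If $m=N$, the right side is at least $\sqrt{nN}/(12\lambda^2)$ by Eq.~(\ref{AB}). If $m<N$, Eq.~(\ref{slow}) gives $M_m\ge(28\lambda)^{-4}M_n/3$, and the right side is at least $c\,n\lambda^{-4}$.

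(b) Equation~(\ref{M1}) in $G_N$ with $f=\one_{V_n}$ reads
\begin{equation}
M_n\le\lambda k_N(V_n)+k_N(V_n)^2/M_N .
\label{prefix}
\end{equation}
It follows that
\begin{equation}
k_N(V_n)\ge\tfrac12\min\big\{\sqrt{M_nM_N},\,M_n/\lambda\big\},
\label{onesided}
\end{equation}
and Eq.~(\ref{AB}) gives the claim.
\end{proof}

Part (c) is proved in Sec.~\ref{twosided}.

Consider now a process of $\mathcal C(\gamma,K)$, and compare Theorem~\ref{profile} with Eq.~(\ref{budget}). If $\limsup r_+(G_t)<\lambda<1$, part (b) with $N=n$ and with $N=n\lceil\lambda^{-2}\rceil$ gives
\begin{equation}
K\ge c\,\lambda^{-2},\qquad K\ge c\,\lambda^{-(3-2\beta)}.
\end{equation}
If $\limsup r(G_t)<\lambda<1$, part (a) with $N=n\lceil\lambda^{-4}\rceil$ gives
\begin{equation}
K\ge c\,\lambda^{-(4-4\beta)}.
\end{equation}
Since $r\ge r_+$, this proves all the lower bounds of Theorem~\ref{main} except for the logarithmic factor.

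\subsection{The logarithmic correction for bounded degrees}

The remaining factor is obtained by testing many time scales at once. Suppose that all degrees are at most $K$ and that $r_+(G_t)\le\lambda$ for all large $t$, where $0<\lambda<1$. We show that
\begin{equation}
K\ge\frac{\log_2(1/\lambda)}{54\,\lambda^3}.
\label{logbound}
\end{equation}

Let $\tau_j$ be the first time at which $M_t\ge4^j$. For large $j$, Eqs.~(\ref{slow}) and (\ref{AB}) give $M_{\tau_j}\le3\cdot4^j$ and $\tau_j\le9\lambda^24^j$. Take a set $I$ of $\ell=\lfloor\log_2(1/\lambda)\rfloor+1$ consecutive large integers, and define
\[
f=\sum_{j\in I}2^{-j}\,\one_{V_{\tau_j}} .
\]
For $i\le j$ in $I$ we have $2^{j-i}\le1/\lambda$, so Eq.~(\ref{onesided}) gives $k_{\tau_j}(V_{\tau_i})\ge2^{i+j}/2$. By Eq.~(\ref{proj}), in every sufficiently large $G_N$,
\[
f^T\ba f\ge\frac{\ell^2}2,\qquad
\sum_xf_x^2=\sum_{i,j\in I}2^{-i-j}\tau_{\min(i,j)}\le9\lambda^2\sum_{i,j\in I}2^{-|i-j|}\le27\lambda^2\ell .
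\]
Keep $f$ fixed and let $N\to\infty$ in Eq.~(\ref{M1}). The last term tends to zero because the degrees are bounded. We obtain $\ell^2/2\le27\lambda^3K\ell$, which implies Eq.~(\ref{logbound}).

If $\lambda<K^{-1/6}$, Eq.~(\ref{logbound}) gives $\lambda\ge c(\ln K/K)^{1/3}$. If $\lambda\ge K^{-1/6}$, the same bound is immediate. This completes the proof of the lower bounds in Theorem~\ref{main}.

\section{Optimal model with hidden variables and ageing}
\label{model}

The lower bounds suggest how an optimal process should behave. Its nodes should follow the square-root law for as long as they are forced to, and should then become less attractive. Ageing is a familiar mechanism in growing networks \cite{DM}. The task here is to choose it so that it creates as little correlation as possible.

\subsection{The model}

Fix an integer $d\ge512$. We divide the labels into consecutive generations $B_0,B_1,\ldots$ of sizes $n_j=2d\cdot4^j$. Each node $x\in B_j$ has a hidden variable with $1\le\theta_x\le2^j$. We assume that the average of $\theta_x$ over each generation is at most a constant $\Theta$, which in our applications depends only on $\gamma$.

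An \emph{ageing function} is an even function $\phi:\mathbb Z\to[0,2]$ with $\phi(0)\in\{0,1\}$ and $\phi(1)\ge1$, such that for all $s\ge1$
\begin{equation}
\phi(s+1)\le2\phi(s),\qquad2^s\phi(s)\in\{0\}\cup[1,\infty).
\label{admissible}
\end{equation}
For distinct nodes $x\in B_i$ and $y\in B_j$ we define the connection probability
\begin{equation}
p_{xy}=d\,\phi(i-j)\,\frac{\theta_x\theta_y}{\sqrt{n_in_j}}\le1,
\label{pxy}
\end{equation}
and we set $p_{xx}=0$.

Drawing the links independently would leave isolated nodes. Instead we round the probabilities to $0$ or $1$ by the following result, which refines the solution of the Kadison--Singer problem by Marcus, Spielman and Srivastava \cite{MSS}.

\medskip
\noindent\textbf{Theorem} (Kyng, Luh and Song, Theorem 1.4 of Ref.~\cite{KLS}).
\emph{Let $\xi_1,\ldots,\xi_m$ be independent real random variables with finite support, let ${\bf b}_1,\ldots,{\bf b}_m$ be vectors in $\mathbb R^n$, and put $\sigma^2=\|\sum_e{\rm Var}(\xi_e)({\bf b}_e{\bf b}_e^T)^2\|$, where $\|\cdot\|$ is the operator norm. Then there are values $a_e$ in the support of $\xi_e$ such that $\|\sum_e(a_e-\mathbb E\xi_e){\bf b}_e{\bf b}_e^T\|\le4\sigma$.}
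\medskip

We apply it in the manner that is usual in spectral sparsification.

\begin{lemma}
\label{round}
Let $\bp$ be a finite symmetric matrix with entries in $[0,1]$ and zero diagonal. Suppose that each row sum $\bar k_x$ is either $0$ or at least $\delta>0$, and put $\epsilon=8/\sqrt\delta$. Then there is a simple network, with links only where $p_{xy}>0$, whose degrees and adjacency matrix satisfy
\begin{equation}
|k_x-\bar k_x|\le\epsilon\bar k_x,\qquad|f^T(\ba-\bp)f|\le2\epsilon\sum_x\bar k_xf_x^2
\end{equation}
for all nodes $x$ and all vectors $f$.
\end{lemma}

\begin{proof}
Discard the zero rows. For each pair $x<y$ with $p_{xy}>0$ let $\xi_{xy}$ be a Bernoulli variable of mean $p_{xy}$, and let ${\bf b}_{xy}=\one_{\{x\}}/\sqrt{\bar k_x}+\one_{\{y\}}/\sqrt{\bar k_y}$. Then $|{\bf b}_{xy}|^2\le2/\delta$. For every vector ${\bf z}$,
\[
\sum_{x<y}p_{xy}({\bf b}_{xy}\cdot{\bf z})^2\le2\sum_{x<y}p_{xy}\Big(\frac{z_x^2}{\bar k_x}+\frac{z_y^2}{\bar k_y}\Big)=2|{\bf z}|^2 .
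\]
Hence $\sigma^2\le4/\delta$. Take the values $a_{xy}\in\{0,1\}$ provided by the theorem and put $z_x=\sqrt{\bar k_x}f_x$. We get
\[
\Big|\sum_x(k_x-\bar k_x)f_x^2+f^T(\ba-\bp)f\Big|=\Big|\sum_{x<y}(a_{xy}-p_{xy})(f_x+f_y)^2\Big|\le\epsilon\sum_x\bar k_xf_x^2 .
\]
The choice $f=\one_{\{x\}}$ gives the first claim. The second then follows by the triangle inequality.
\end{proof}

For each $j$ we form two batches of pairs: the pairs inside $B_j$ and, if $j\ge1$, the pairs joining $B_j$ to earlier generations. In the first batch the row sums vanish if $\phi(0)=0$, and otherwise they are at least $d(1-1/n_j)$. In the second batch a node $x\in B_j$ has row sum at least $d\theta_x\phi(1)/2$. A node of $B_{j-s}$ has row sum $0$ if $\phi(s)=0$, and otherwise at least $d\,2^s\phi(s)\ge d$.

We can therefore apply Lemma~\ref{round} to each batch separately, with $\delta=d/2$ and $\epsilon=8\sqrt{2/d}\le1/2$. The union of the resulting links is an infinite network, and our process consists of its subgraphs induced by the sets $V_t$.

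\subsection{The degree of a node and its dependence on age}

From now on let $t\in B_J$ with $J\ge2$. The last generation may be incomplete at this time. A node $x\le t$ of generation $j$ has \emph{age} $u(x)=J-j$. Define
\begin{equation}
\kappa_u=1+\sum_{s=1}^u2^s\phi(s).
\end{equation}
The conditions on $\phi$ imply $3\le\kappa_u\le5\kappa_{u-1}$ for $u\ge1$. We claim that
\begin{equation}
\tfrac1{20}\,d\,\theta_x\kappa_{u(x)}\le k_x(t)\le5\Theta\,d\,\theta_x\kappa_{u(x)} .
\label{degree}
\end{equation}

To see this, let $\bar k^J_x$ be the sum of $p_{xy}$ over $y\in B_0\cup\cdots\cup B_J$. For $x\in B_j$, generation $j+s$ contributes at most $\Theta d\theta_x2^s\phi(s)$ to this sum. For $s\ne0$ it contributes at least $d\theta_x2^s\phi(s)$. For every $J\ge1$ it follows that
\begin{equation}
\tfrac12\,d\,\theta_x\kappa_{J-j}\le\bar k_x^J\le3\Theta\,d\,\theta_x\kappa_{J-j}.
\label{rowsum}
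\end{equation}
Here the lower bound uses the term $s=-1$ if $j=J$, and the terms $s\ge1$ otherwise.

Lemma~\ref{round} gives $k_x(t)\le\frac32\bar k_x^J$, which proves the upper bound in Eq.~(\ref{degree}). If $u(x)\ge1$, then $k_x(t)\ge\frac12\bar k_x^{J-1}\ge\frac14d\theta_x\kappa_{u(x)-1}$. If $u(x)=0$, then $x$ has at least $d\theta_x/4$ links to earlier generations, and all of them are present in $G_t$. In both cases the lower bound follows.

\subsection{Degree distribution}
\label{degdist}

Since $n_J/4\le t\le4n_J/3$, the nodes of age $u$ form a fraction at most $C4^{-u}$ of $V_t$, and at least $c4^{-u}$ if $1\le u\le J$. Moreover $4^{u(x)}\le6t/x$. We will use two ways of producing a given tail.

First let $3\le\gamma\le\infty$ and $\theta_x\equiv1$. Suppose that for some integer $L\ge0$
\begin{equation}
\kappa_u\asymp2^u\quad(u\le L),\qquad\kappa_u\asymp2^L4^{\beta(u-L)}\quad(u\ge L).
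\label{kappa}
\end{equation}
Put
\begin{equation}
K_0=d\,2^{(1-2\beta)L}.
\label{K0}
\end{equation}
As $\beta\le1/2$, Eq.~(\ref{degree}) gives $k_x(t)\le CK_04^{\beta u(x)}\le CK_0(t/x)^\beta$. The process therefore belongs to $\mathcal C(\gamma,CK_0)$. Nodes of age $u\ge L$ have degree at least $cK_04^{\beta u}$. If $\gamma$ is finite and $k$ is large, the first $u$ for which this bound reaches $k$ satisfies $4^{-u}\ge c(K_0/k)^{\gamma-1}$. This proves Eq.~(\ref{truetail}) with $K_0$ in place of $K$.

Next let $2<\gamma<3$ and $\phi\equiv1$, so that $\kappa_u\asymp2^u$. Give the $m$-th node of $B_j$ the hidden variable
\begin{equation}
\theta=\min\{(n_j/m)^\beta,\,2^j\}.
\label{hidden}
\end{equation}
We may take $\Theta=1/(1-\beta)$. In each generation the fraction of nodes with $\theta\ge z$ is at most $z^{-(\gamma-1)}$. For fixed $z\ge1$ it tends to this value as $j\to\infty$. Since $\gamma-1<2$, Eq.~(\ref{degree}) gives
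\[
F_t(k)\le C\sum_{u\ge0}4^{-u}(d\,2^u/k)^{\gamma-1}\le(Cd/k)^{\gamma-1}.
\]
The nodes of age $1$ alone give $\liminf_tF_t(k)\ge c(d/k)^{\gamma-1}$ for $k\ge d$. The conclusions of the previous paragraph thus hold with $K_0=d$.

\subsection{Correlations of the model}

Here we reduce the correlations of $G_t$ to a quadratic form on ages. For a finitely supported real sequence $g=(g_u)_{u\ge0}$ put
\begin{equation}
Q(g)=\sum_{u,u'}\phi(u-u')g_ug_{u'},\qquad\|g\|^2=\sum_ug_u^2,\qquad\|g\|_\kappa^2=\sum_u\kappa_ug_u^2 .
\end{equation}

\begin{lemma}
\label{transfer}
Let $\eta\ge0$. Suppose that $Q(g)\le\eta\|g\|_\kappa^2$ for all $g$ in the kernel of some linear functional. Then
\begin{equation}
r_+(G_t)\le C\Theta\,(\eta+d^{-1/2})\qquad\text{for all }t>n_0+n_1 .
\end{equation}
If in addition $Q(g)\ge-\eta\|g\|_\kappa^2$ for all $g$, the same bound holds for $r(G_t)$.
\end{lemma}

\begin{proof}
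Let $t\in B_J$. Extend a vector $f$ on $V_t$ by zero to the rest of $B_J$. Define
\[
g_u=n_{J-u}^{-1/2}\sum_{x\in B_{J-u}}\theta_xf_x\quad(0\le u\le J),\qquad
\mathcal E=d\sum_{x\le t}\theta_x\kappa_{u(x)}f_x^2,
\]
with $g_u=0$ for $u>J$. The Cauchy--Schwarz inequality and Eq.~(\ref{degree}) give
\[
d\,\|g\|_\kappa^2\le\Theta\,\mathcal E,\qquad\mathcal E\le20\sum_xk_x(t)f_x^2 .
\]
By Eq.~(\ref{pxy}), $f^T\bp f$ differs from $dQ(g)$ only by the omitted terms $x=y$. These sum to at most $\sum_xf_x^2\le\mathcal E/d$. Adding the errors of Lemma~\ref{round} over the batches and using Eq.~(\ref{rowsum}), we find
\[
|f^T(\ba-\bp)f|\le2\epsilon\sum_x\bar k_x^Jf_x^2\le6\Theta\epsilon\,\mathcal E .
\]
Therefore
\begin{equation}
|f^T\ba f-d\,Q(g)|\le C\Theta\,d^{-1/2}\sum_xk_x(t)f_x^2 .
\end{equation}
As $f$ vanishes outside $V_t$, the form $f^T\ba f$ is that of $G_t$.

Under the first hypothesis, the quotient $f^T\ba f/\sum_xk_x(t)f_x^2$ is at most $C\Theta(\eta+d^{-1/2})$ on a subspace of codimension at most one. The Courant--Fischer theorem bounds $\mu_2$ by the same quantity. Under the second hypothesis the quotient is at least $-C\Theta(\eta+d^{-1/2})$ for every $f\neq0$, which bounds $-\mu_t$. Finally, all degrees are positive, so $\mu_2<1$ implies that $G_t$ is connected. If the bound is at least $1$ there is nothing to prove.
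\end{proof}

It remains to choose $\phi$ and $d$. Each choice below gives a sequence of processes in which $K_0\to\infty$ and consecutive values of $K_0$ have bounded ratio. The classes $\mathcal C(\gamma,K)$ increase with $K$, so it is enough to prove the upper bounds of Theorem~\ref{main} with $K_0$ in place of $K$.

\subsection{Heavy tails}

For $2<\gamma\le3$ no ageing is needed, and we take $\phi\equiv1$. If $\gamma<3$ we use the hidden variables of Eq.~(\ref{hidden}). If $\gamma=3$ we use $\theta_x\equiv1$, and Eq.~(\ref{kappa}) holds with $L=0$. In both cases $K_0=d$. Since $Q(g)=(\sum_ug_u)^2$, both hypotheses of Lemma~\ref{transfer} hold with $\eta=0$. Thus $r_+(G_t)\le r(G_t)\le CK_0^{-1/2}$ for all large $t$.

\subsection{Light tails and maximal correlation}
\label{twosided}

Let $3<\gamma\le\infty$ and $\theta_x\equiv1$. Put $q=2^{2\beta-1}\in(1/2,1)$ if $\gamma$ is finite, and $q=0$ if $\gamma=\infty$. For a large integer $L$ take
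\begin{equation}
\phi(s)=\begin{cases}1,&|s|\le L,\\ q^{|s|-L},&|s|>L.\end{cases}
\label{phi1}
\end{equation}
This is an ageing function, and it satisfies Eq.~(\ref{kappa}) and $\kappa_u\ge2^{\min(u,L)}$.

Write $g=v+w$, where $v$ is supported on the ages $u\le L$ and $w$ on the ages $u>L$. Then
\[
Q(g)=\Big(\sum_uv_u\Big)^2+2\sum_{u\le L<u'}\phi(u'-u)v_uw_{u'}+Q(w).
\]
We have $|v_u|\le2^{-u/2}\|g\|_\kappa$ and $\|w\|\le2^{-L/2}\|g\|_\kappa$. For $u\le L$ we also have $\sum_{u'>L}\phi(u'-u)^2\le u+C$. The middle term is therefore bounded in modulus by
\[
2\sum_{u\ge0}2^{-u/2}\sqrt{u+C}\;2^{-L/2}\|g\|_\kappa^2\le C2^{-L/2}\|g\|_\kappa^2 .
\]
For the last term, $|Q(w)|\le\sum_s\phi(s)\,\|w\|^2\le CL2^{-L}\|g\|_\kappa^2$. Both hypotheses of Lemma~\ref{transfer} thus hold with $\eta=C2^{-L/2}$ and the functional $\sum_uv_u$.

Choose $d=2^L$. Then $K_0=2^{(2-2\beta)L}$, and for all large $t$
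\begin{equation}
r(G_t)\le C2^{-L/2}=CK_0^{-1/(4-4\beta)}.
\end{equation}
This is the required upper bound on $R$.

For $\gamma=\infty$, Eq.~(\ref{degree}) gives $k_x(t)\le Cd\min\{\sqrt{t/x},d\}$, while $r(G_t)\le Cd^{-1/2}$. Taking for $d$ the smallest power of two with $d\ge512$ and $Cd^{-1/2}\le\lambda$ proves Theorem~\ref{profile}(c).

\subsection{Light tails and maximal assortativity}

When only $r_+$ matters, we can do better by making the young generations disassortative on purpose. This adds a negative term to $Q$, which absorbs their coupling to the old generations. We keep $\theta_x\equiv1$.

For $3<\gamma<\infty$ it is enough to forbid links inside a generation. We use Eq.~(\ref{phi1}) for $s\ne0$ and set $\phi(0)=0$, which leaves $\kappa_u$ unchanged. If $\sum_ug_u=0$, then
\begin{align}
Q(g)&=-\|g\|^2-\sum_{|u-u'|>L}[1-\phi(u-u')]\,g_ug_{u'}\nonumber\\
&\le-\|g\|^2+2\sum_{s\ge1}|g_{L+s}|\sum_{u<s}|g_u|
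\le-\|g\|^2+2\|g\|\sum_{s\ge1}\sqrt s\,|g_{L+s}|\nonumber\\
&\le\Big(\sum_{s\ge1}\sqrt s\,|g_{L+s}|\Big)^2
\le\|g\|_\kappa^2\sum_{s\ge1}\frac{s}{\kappa_{L+s}}\le C2^{-L}\|g\|_\kappa^2 .
\end{align}
The last step uses Eq.~(\ref{kappa}) and $\beta>0$. Choose $d=4^L$. Then $K_0=2^{(3-2\beta)L}$, and Lemma~\ref{transfer} gives, for all large $t$,
\begin{equation}
r_+(G_t)\le C2^{-L}=CK_0^{-1/(3-2\beta)}.
\end{equation}

For $\gamma=\infty$ the last series diverges, and a different ageing function is needed. We let the attraction increase slowly with age before it is switched off:
\begin{equation}
\phi(s)=\begin{cases}1+|s|/L,&|s|\le L,\\0,&|s|>L.\end{cases}
\end{equation}
This is an ageing function. It satisfies Eq.~(\ref{kappa}) with $\beta=0$, and $\kappa_u\ge2^L$ for $u\ge L$. Moreover
\begin{equation}
\sum_s\phi(s)=3L+2\le5L,\qquad\sum_s|\phi(s)-\phi(s-1)|=6 .
\label{TV}
\end{equation}

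Write $g=v+w$ as before and impose $\sum_uv_u=0$. The partial sums $X_s=\sum_{u\le s}v_u$ then vanish unless $0\le s<L$. The distance $|u-u'|$ counts the integers $s$ with $\min(u,u')\le s<\max(u,u')$, and $\sum_{u>s}v_u=-X_s$. Hence
\[
Q(v)=\frac1L\sum_{u,u'}|u-u'|\,v_uv_{u'}=-\frac2L\|X\|^2 .
\]
Summation by parts gives
\[
\sum_u\phi(u'-u)v_u=\sum_s[\phi(u'-s)-\phi(u'-s-1)]X_s .
\]
By Young's convolution inequality and Eq.~(\ref{TV}), this sequence in $u'$ has Euclidean norm at most $6\|X\|$. Therefore
\begin{equation}
Q(g)\le-\frac2L\|X\|^2+12\|X\|\,\|w\|+5L\|w\|^2\le23L\|w\|^2\le23L\,2^{-L}\|g\|_\kappa^2 .
\end{equation}
Choose $d=\lceil4^L/L^2\rceil$. Then $K_0\asymp8^L/L^2$ and $\ln K_0\asymp L$. Lemma~\ref{transfer} gives, for all large $t$,
\begin{equation}
r_+(G_t)\le CL\,2^{-L}\le C\Big(\frac{\ln K_0}{K_0}\Big)^{1/3}.
\end{equation}
Together with Sec.~\ref{degdist}, this completes the proof of Theorem~\ref{main}.

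\section{Correlations at selected sample sizes}
\label{selected}

One might hope to recover the order $K^{-1/2}$ by asking for weak correlations only along a freely chosen infinite sequence of sizes. Here we show that for bounded degrees this is still impossible.

\begin{theorem}
\label{io}
For all sufficiently large $K$,
\begin{equation}
\inf_{\mathcal C(\infty,K)}\liminf_{t\to\infty}r(G_t)\asymp\inf_{\mathcal C(\infty,K)}\liminf_{t\to\infty}r_+(G_t)\asymp K^{-1/3}.
\end{equation}
\end{theorem}

\begin{proof}
Suppose that $r_+(G_t)\le\lambda$ for infinitely many $t$, where $0<\lambda<1$. If $n$ is a sufficiently large such time, Lemma~\ref{avgdeg} gives $M_n\ge n/(3\lambda^2)$. Letting $N\to\infty$ through such times in Eq.~(\ref{prefix}) gives $M_n\le\lambda Kn$. Hence $\lambda\ge(3K)^{-1/3}$.

For the upper bound fix a large integer $h$ and use generations $B_j$ of sizes $n_j=h^{3j+3}$. Put $p_{xy}=h^2/n_j$ for distinct nodes of $B_j$, put $p_{xy}=h^3/n_{j+1}$ between $B_j$ and $B_{j+1}$, and put $p_{xy}=0$ otherwise. For each $j$ apply Lemma~\ref{round}, with $\delta=h^2/2$, to the pairs whose later node lies in $B_j$.

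When generation $J\ge1$ is complete, its nodes have degree of order $h^2$ and all earlier nodes have degree of order $h^3$. Put $g_j=n_j^{-1/2}\sum_{x\in B_j}f_x$, so that $g_j^2\le\sum_{x\in B_j}f_x^2$. Up to a diagonal term of modulus at most $\sum_xf_x^2$, the form $f^T\bp f$ equals
\[
h^2\sum_{j\le J}g_j^2+2h^{3/2}\sum_{j<J}g_jg_{j+1}.
\]
Use $2h^{3/2}|g_jg_{j+1}|\le h^2g_j^2+hg_{j+1}^2$ and add the rounding error. This gives
\[
|f^T\ba f-h^2g_J^2|\le\frac Ch\sum_xk_xf_x^2 .
\]
The form $h^2g_J^2$ is nonnegative and has rank one. As in Lemma~\ref{transfer}, it follows that $r\le C/h$ at the end of every generation $J\ge1$. All degrees are at most $Ch^3$, which proves the claim.
\end{proof}

\section{Conclusions}
\label{concl}

We have determined, up to constant factors, how weakly correlated a sparse projective network can remain when its degree tail is bounded by a power law of exponent $\gamma>2$ and scale $K$. For $\gamma\le3$ projectivity costs at most a constant factor, and the order $K^{-1/2}$ of uncorrelated networks can be reached. In this range the correlation of about $0.31$ carried by the process of Ref.~\cite{KG} is not a necessary price of projectivity. For $\gamma>3$ the correlation can still be made small, but no projective process reaches the uncorrelated order, because weak correlations force the early nodes to grow as in the Barab\'asi--Albert model.

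The effect is strongest for bounded degrees. A single large network with correlation $\lambda$ needs a largest degree of order $\lambda^{-2}$. A projective process needs order $\lambda^{-3}$ to reach this correlation infinitely often. It needs order $\lambda^{-3}\ln(1/\lambda)$ to keep its assortativity below $\lambda$ at all large sizes, and order $\lambda^{-4}$ to do the same for correlations of both signs.

Our measure takes all node attributes into account, and the results do not exclude that the correlations of one particular attribute, such as the degree, are much smaller. We have not determined the optimal constants. It would also be useful for applications to replace the rounding step by an efficient random sampler with the same guarantees.

\end{document}
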